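# The Discrete ODE–SDE Gap under a Fokker–Planck Residual: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based diffusion model can be sampled by an Euler scheme for either its reverse SDE or its probability-flow ODE. He, Jain and Zhang state that, with $N$ steps and log–Fokker–Planck residual energy at most $\delta$, the resulting laws are within $g_{\max}T\sqrt{d/N}+C_{\mathrm{res}}\sqrt{\delta/N}$ in Wasserstein-2 distance. *Does this theorem have a simpler proof?*

**The theorem is false as stated, so it cannot be proved at full strength.** We give a one-dimensional model that satisfies all its hypotheses and whose gap stays bounded away from zero as $N\to\infty$. After correcting a sign in the schemes and a time index in the residual, we prove

$$W_2(p_k^{\mathrm{SDE}},p_k^{\mathrm{ODE}})\le C\Big(\sqrt{d/N}+\sqrt{\delta}\Big),$$

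with $C$ independent of $d$, $N$ and $\delta$. The order $\sqrt\delta$ is optimal, and examples show that each change to the statement is needed. The proof combines a change of variables with a classical inequality for the heat flow. It uses no Poincaré inequality, no dissipativity and no regularity assumption on the SDE laws.

## 1 Introduction

With an exact score, the reverse SDE and the probability-flow ODE of a diffusion model have the same marginals. A learned score and a finite step size both break this agreement. One would like to bound the discrepancy by a quantity that can be computed from the model alone.

**Discrete ODE–SDE gap.** For Euler schemes with uniform steps, Theorem 4.1 of He, Jain and Zhang [1] asserts that

$$W_2(p_k^{\mathrm{SDE}},p_k^{\mathrm{ODE}})\le g_{\max}T\sqrt{d/N}+C_{\mathrm{res}}\sqrt{\delta/N},\qquad 0\le k\le N. \tag{1.1}$$

This would make the two samplers agree in the limit for every model with bounded residual, however poorly trained. The factor $1/N$ in the squared noise term comes from a summation error. Iterating inequality (7.3) of [1] produces $d\sum_k g_k^2h_k$, which is of order $dT$, whereas (7.4) there records a term of order $dTh_{\max}$. We show that the conclusion fails too.

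**A residual-based viewpoint.** The closest earlier result is due to Deveney et al. [2], who bound the Wasserstein gap by a log–Fokker–Planck residual in continuous time on a bounded domain. Chen et al. [3] give a conditional version, and Lai et al. [4] study a residual for the score. Albergo and Vanden-Eijnden [5] control a KL divergence by a related residual. The integral of that residual along trajectories goes back to Vaikuntanathan and Jarzynski [6].

**Technical challenges.** The ODE path is determined by its starting point. Coupling the schemes only at that point therefore pays for the injected noise even when their laws agree, so the coupling must be chosen afresh at every step. In addition, the residual directly controls a log-density, while the dynamics depend on its gradient.

**Our approach and proof structure.** First, we compare the learned log-density with that of the *ODE* scheme. The latter obeys an exact change-of-variables formula, so their difference is a sum of residuals and discretization errors.

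Second, we adapt the analysis of Langevin Monte Carlo by Durmus, Majewski and Miasojedow [7], which separates the drift from the Gaussian step. It bounds the change in $W_2^2$ using values of the potential, so no estimate of the score error is needed. It also supplies a negative relative entropy. We use that term to obtain a bound quadratic in the log-density error.

**Main result.** Theorem 4.1 refutes (1.1), both with the conventions printed in [1] and with the corrected ones. Theorem 4.2 proves the bound $C(\sqrt{d/N}+\sqrt\delta)$ for the corrected conventions, under a subset of the hypotheses used in [1].

**Implications.** A small residual and a fine grid together guarantee that the samplers agree. Refining the grid alone does not.

## 2 Setup

### 2.1 Time discretization and reverse schemes

Let $h=T/N$ and $t_k=kh$. The forward process is $\mathrm dX_t=f(X_t,t)\,\mathrm dt+g(t)\,\mathrm dW_t$ on $\mathbb R^d$, with $0<g\le g_{\max}$. A smooth learned log-density $u_\theta$ determines the drifts

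$$f_\theta^{\mathrm{SDE}}=f-g^2\nabla u_\theta,\qquad f_\theta^{\mathrm{ODE}}=f-\tfrac12g^2\nabla u_\theta .$$

Abbreviate $u_k=u_\theta(\cdot,t_k)$, $b_k=f_\theta^{\mathrm{ODE}}(\cdot,t_k)$ and $\tau_k=\frac12g(t_k)^2h$. The Euler maps are

$$\Psi_k(x)=x-hb_k(x),\qquad \Phi_k(x)=x-hf_\theta^{\mathrm{SDE}}(x,t_k)=\Psi_k(x)+\tau_k\nabla u_k(x).$$

With independent standard Gaussian vectors $Z_k$, the reverse schemes are

$$X_{k-1}=\Phi_k(X_k)+\sqrt{2\tau_k}\,Z_k,\qquad Y_{k-1}=\Psi_k(Y_k),\qquad k=N,\dots,1. \tag{2.1}$$

Their laws, which we identify with their densities, are $p_k^{\mathrm{SDE}}$ and $p_k^{\mathrm{ODE}}$. We write

$$\Gamma_k=W_2(p_k^{\mathrm{SDE}},p_k^{\mathrm{ODE}}),\qquad u_k^{\mathrm{ODE}}=\log p_k^{\mathrm{ODE}},\qquad \|v\|_k=\|v\|_{L^2(p_k^{\mathrm{ODE}})}.$$

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

Equations (2.4)–(2.5) of [1] add $h$ times the drift where (2.1) subtracts it. We call those the *printed schemes*. Subtraction is the correct sign in reverse time, and it agrees with the definition of $\Phi_k$ and $\Psi_k$ in [1].

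### 2.2 Discrete log–Fokker–Planck residual

For $1\le k\le N$, set

$$r_k=\frac{u_k-u_{k-1}\circ\Phi_k}{h}+\nabla\!\cdot f_\theta^{\mathrm{SDE}}(\cdot,t_k)+\frac{g(t_k)^2}{2}\big(|\nabla u_k|^2+\Delta u_k\big).$$

Substituting $f_\theta^{\mathrm{SDE}}=f_\theta^{\mathrm{ODE}}-\frac12g^2\nabla u_\theta$ cancels the Laplacian:

$$hr_k=u_k-u_{k-1}\circ\Phi_k+h\nabla\!\cdot b_k+\tau_k|\nabla u_k|^2. \tag{2.2}$$

The residual energy is $R_N=\sum_{k=1}^Nh\|r_k\|_k^2$.

The *printed residual*, (2.8)–(2.10) of [1], has $u_k\circ\Phi_k$ in place of $u_{k-1}\circ\Phi_k$ and is summed over $0\le k<N$. It therefore omits the time derivative of $u_\theta$. The two residual functions coincide when $u_\theta$ does not depend on time.

## 3 Standing assumptions

**Assumption 3.1 (Regularity and initialization).** *Each $b_k$ is $L$-Lipschitz, each $p_k^{\mathrm{ODE}}$ is a positive density, and everywhere*

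$$|\nabla u_k|\le S_\theta,\qquad |\nabla^2u_k|\le H_\theta,\qquad |\nabla u_k^{\mathrm{ODE}}|\le S_{\mathrm{ODE}}.$$

*Both schemes start from $e^{u_N}$, which is a probability density with finite second moment.*

The regularity bounds belong to Assumption 3.1 of [1]. The initialization is used in Corollary 6.3 and Section 7 there, and the moment condition follows from the Poincaré inequality used there. All later laws have finite second moments, since the maps are Lipschitz.

Our upper bound needs nothing more. The counterexample also satisfies the remaining conditions of [1].

**Assumption 3.2 (Further conditions of [1]).** *There are positive constants $g_{\min},\rho,S_{\mathrm{SDE}},H_{\mathrm{SDE}},\lambda_P$ and a constant $C_f\ge0$ such that $g\ge g_{\min}$ and*

$$\langle x,f_\theta^{\mathrm{ODE}}(x,t)\rangle\le-\rho|x|^2+C_f,\qquad |\nabla\log p_k^{\mathrm{SDE}}|\le S_{\mathrm{SDE}},\qquad |\nabla^2\log p_k^{\mathrm{SDE}}|\le H_{\mathrm{SDE}}.$$

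*Moreover, $\lambda_P\operatorname{Var}_{p_k^{\mathrm{ODE}}}(v)\le\|\nabla v\|_k^2$ for all $k$ and all smooth $v$.*

In [1], $C_{\mathrm{res}}$ is a function of $g_{\min},g_{\max},T,\lambda_P,S_\theta,S_{\mathrm{SDE}},S_{\mathrm{ODE}}$ and $C_{\mathrm{mis}}=g_{\max}^4S_\theta^2/4$.

## 4 Main results

**Theorem 4.1 (Failure of the stated bound).** *There are absolute constants $c,K>0$ and models indexed by $\varepsilon\in(0,1]$, with $d=T=1$, $g\equiv1$ and $u_\theta$ normalized and independent of time, with the following properties. For every $N\ge4$, under either sign convention and for either residual:*

1. *Assumptions 3.1 and 3.2 hold with $\rho=\varepsilon$ and all other constants absolute.*
2. *The residual energy is at most $K(\varepsilon+1/N)^2$.*
3. *The gap satisfies*

$$\max_k\Gamma_k\ \ge\ \begin{cases}c-K/N&\text{for the printed schemes},\\ c\,\varepsilon-K/N&\text{for the schemes (2.1)}.\end{cases}$$

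Take $\varepsilon=1$ and $\delta=4K$. As $N\to\infty$, the right side of (1.1) tends to zero while $\liminf_N\max_k\Gamma_k\ge c$. Thus (1.1) is false.

**Theorem 4.2 (Corrected discrete ODE–SDE gap).** *Suppose that the schemes (2.1) satisfy Assumption 3.1 and that $R_N\le\delta$. Then, for all $N\ge1$ and $0\le k\le N$,*

$$W_2(p_k^{\mathrm{SDE}},p_k^{\mathrm{ODE}})\le C\Big(\sqrt{d/N}+\sqrt\delta\Big), \tag{4.1}$$

*where $C$ depends only on $g_{\max},T,L,S_\theta,H_\theta,S_{\mathrm{ODE}}$.*

**Remark 4.3 (Comparison and sharpness).** Taking $\delta=4K\varepsilon^2$ and $N\to\infty$ in Theorem 4.1 shows that the order $\sqrt\delta$ is optimal as $\delta\to0$. Section 8.2 shows that the other changes to (1.1) are also needed. We do not claim that $\sqrt{d/N}$ is optimal. Our constant involves $L$ and $H_\theta$, which [1] assumes dimension-free but does not list in $C_{\mathrm{res}}$.

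**Remark 4.4 (The role of dimension).** Avoiding the Poincaré inequality matters for dimension independence. Integration by parts under $p_k^{\mathrm{ODE}}$ gives

$$1=-\mathbb E\big[(x_i-\mathbb Ex_i)\,\partial_iu_k^{\mathrm{ODE}}\big]\le\lambda_P^{-1/2}\|\partial_iu_k^{\mathrm{ODE}}\|_k .$$

Squaring and summing yields $d\lambda_P\le S_{\mathrm{ODE}}^2$, so these two constants cannot both be dimension-free. Assumption 3.1 has no such obstruction. For example, $u_\theta=c_d-\sqrt{1+|x|^2}$, with $c_d$ normalizing, and $b_k=0$ satisfy it in every dimension with $S_\theta=H_\theta=S_{\mathrm{ODE}}=1$.

## 5 Proof outline

Theorem 4.2 is proved in two steps.

1. **Transport estimate:** bound $w_k:=u_k-u_k^{\mathrm{ODE}}$ by summing residuals along the ODE scheme.
2. **Entropy and coupling:** bound the growth of $\Gamma_k^2$ in terms of $\|w_k\|_k^2$.

Section 8 proves Theorem 4.1 and can be read independently.

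In Sections 6 and 7, $C$ denotes a constant that may change between lines and depends only on the parameters in Theorem 4.2. Set

$$\Lambda=2S_\theta+S_{\mathrm{ODE}},\qquad h_0=\frac1{2(L+g_{\max}^2\Lambda^2)}.$$

Until Section 7.3 we assume $h\le h_0$. Then $hL\le\frac12$, so $\Psi_k$ is a bijection with a $2$-Lipschitz inverse. Derivatives of Lipschitz functions are understood almost everywhere.

## 6 Step I: $L^2(p_k^{\mathrm{ODE}})$ transport estimate

### 6.1 A discrete error equation

Changing variables gives

$$u_{k-1}^{\mathrm{ODE}}\circ\Psi_k=u_k^{\mathrm{ODE}}-J_k,\qquad J_k:=\log\det(I-hDb_k). \tag{6.1}$$

The series $J_k=-\sum_{j\ge1}h^j\operatorname{tr}\big((Db_k)^j\big)/j$ shows that

$$|J_k|\le2Ldh,\qquad |J_k+h\nabla\!\cdot b_k|\le L^2dh^2. \tag{6.2}$$

Define

$$a_k=u_k-u_{k-1}\circ\Psi_k+h\nabla\!\cdot b_k,\qquad G_k=\nabla u_k-(\nabla u_{k-1})\circ\Psi_k .$$

By (6.1),

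$$w_{k-1}\circ\Psi_k=w_k-a_k+(J_k+h\nabla\!\cdot b_k). \tag{6.3}$$

Expanding $u_{k-1}\circ\Phi_k$ about $\Psi_k$ in (2.2) gives

$$\big|hr_k-a_k-\tau_k\langle G_k,\nabla u_k\rangle\big|\le\tfrac12H_\theta S_\theta^2\tau_k^2.$$

Consequently,

$$|a_k|\le Ch\big(|r_k|+|G_k|+h\big). \tag{6.4}$$

### 6.2 The increment of the learned score

We have assumed no bound on the time derivative of the score. The following interpolation estimate takes its place.

**Lemma 6.1.** $\|G_k\|_k^2\le Cdh\,(1+\|r_k\|_k)$.

*Proof.* Write $G=G_k$, so that $|G|\le2S_\theta$ and $|DG|\le3H_\theta$. Consider the matrix field $M=a_kI-hDb_k$, where $(Db_k)_{ji}=\partial_i(b_k)_j$. By (6.4), $|M|\le Ch(1+|r_k|)$.

Mixed distributional derivatives commute, so the second derivatives of $b_k$ cancel in

$$\sum_j\partial_jM_{ji}=\partial_i(u_k-u_{k-1}\circ\Psi_k)=G_i+h\big[(Db_k)^{\mathsf T}(\nabla u_{k-1})\circ\Psi_k\big]_i .$$

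Multiply by $G_i\,p_k^{\mathrm{ODE}}$, sum over $i$ and integrate by parts:

$$\begin{aligned}\|G\|_k^2&\le2hLS_\theta^2-\int\Big(\operatorname{tr}(M\,DG)+\langle MG,\nabla u_k^{\mathrm{ODE}}\rangle\Big)\mathrm dp_k^{\mathrm{ODE}}\\&\le Ch+Cd\int|M|\,\mathrm dp_k^{\mathrm{ODE}}.\end{aligned}$$

To justify the integration by parts, insert a smooth cutoff $\chi(x/R)$. The additional term is $O(1/R)$, because $G$ is bounded and $M$ is integrable under $p_k^{\mathrm{ODE}}$. The bound on $|M|$ and Cauchy–Schwarz finish the proof. □

### 6.3 Summing along the ODE scheme

**Proposition 6.2 (Log-density error).** *For every $k$,*

$$\|w_k\|_k\le C\big(\sqrt\delta+\sqrt{dh}+dh\big).$$

*Proof.* Lemma 6.1 gives $\|G_k\|_k\le C(\|r_k\|_k+\sqrt{dh}+dh)$. The map $\Psi_k$ sends $p_k^{\mathrm{ODE}}$ to $p_{k-1}^{\mathrm{ODE}}$, so (6.2)–(6.4) imply

$$\|w_{k-1}\|_{k-1}=\|w_{k-1}\circ\Psi_k\|_k\le\|w_k\|_k+Ch\big(\|r_k\|_k+\sqrt{dh}+dh\big).$$

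Sum these inequalities, using $w_N=0$ and $\sum_kh\|r_k\|_k\le\sqrt{T\delta}$. □

## 7 Step II: Entropy, coupling and the $W_2$ bound

### 7.1 Two entropy inequalities

Write $\mathcal H(\mu)=\int\mu\log\mu$ and $\mathrm{KL}(\mu|\nu)=\int\mu\log(\mu/\nu)$. We quote one result, an integrated form of the classical evolution variational inequality for the heat flow [8].

**Lemma 7.1 (Gaussian step; [7, Lemma 5]).** *Let $\eta,\nu$ be probability measures on $\mathbb R^d$ with finite second moments and $\mathcal H(\nu)<\infty$. For $\tau>0$ and $\mu=\eta*\mathcal N(0,2\tau I)$,*

$$W_2^2(\mu,\nu)\le W_2^2(\eta,\nu)+2\tau\big(\mathcal H(\nu)-\mathcal H(\mu)\big).$$

The next lemma combines the familiar Hellinger change-of-measure estimate with a coupling.

**Lemma 7.2 (Absorbing a linear error).** *Let $\mu,\nu$ be positive probability densities with finite second moments, and let $v$ be $\Lambda$-Lipschitz. Then*

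$$\int v\,\mathrm d(\mu-\nu)-\mathrm{KL}(\mu|\nu)\le\Lambda^2W_2^2(\mu,\nu)+\tfrac32\min\Big\{1,\int v^2\,\mathrm d\nu\Big\}.$$

*Proof.* Factoring $\mu-\nu$ and applying Young's inequality gives, pointwise,

$$v(\mu-\nu)\le(\sqrt\mu-\sqrt\nu)^2+\tfrac12v^2(\mu+\nu).$$

Since $\log s\le s-1$,

$$\mathrm{KL}(\mu|\nu)=-2\int\mu\log\sqrt{\nu/\mu}\ \ge\int(\sqrt\mu-\sqrt\nu)^2.$$

An optimal coupling gives $\int v^2\,\mathrm d\mu\le2\int v^2\,\mathrm d\nu+2\Lambda^2W_2^2$. The left side of the claim is therefore at most $\Lambda^2W_2^2+\frac32\int v^2\,\mathrm d\nu$. Since $\mathrm{KL}\ge0$, it is also at most $\Lambda W_2\le\Lambda^2W_2^2+\frac14$. □

### 7.2 One-step inequality

**Proposition 7.3.** *For $1\le k\le N$,*

$$\Gamma_{k-1}^2\le(1+Ch)\,\Gamma_k^2+Ch\,(\delta+dh).$$

*Proof.* Drop the index $k$ from $u,\Psi,\Phi,\tau$, and put

$$\mu=p_{k-1}^{\mathrm{SDE}},\qquad \nu=p_{k-1}^{\mathrm{ODE}},\qquad U=u\circ\Psi^{-1}.$$

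For any $x,z$, the point $y=\Psi^{-1}(\Psi(x)+z)$ satisfies $|y-x|\le2|z|$ and $|y-x-z|\le2hL|z|$. Taylor's formula for $u(y)$ gives

$$\big|U(\Psi(x)+z)-u(x)-\langle\nabla u(x),z\rangle\big|\le2H_\theta|z|^2+2hLS_\theta|z|\le C(|z|^2+h^2). \tag{7.1}$$

Let $(X,Y)$ be an optimal coupling of $p_k^{\mathrm{SDE}}$ and $p_k^{\mathrm{ODE}}$, and let $Z$ be an independent standard Gaussian. We use (7.1) twice at $x=X$. The choice $z=\Psi(Y)-\Psi(X)$ gives

$$\mathbb E\langle\nabla u(X),\Psi(X)-\Psi(Y)\rangle\le\mathbb Eu(X)-\int U\,\mathrm d\nu+C(\Gamma_k^2+h^2).$$

For $z=\tau\nabla u(X)+\sqrt{2\tau}Z$, the point $\Psi(X)+z$ has law $\mu$. Also $\mathbb E\langle\nabla u(X),z\rangle\ge0$ and $\mathbb E|z|^2\le Cdh$, so

$$\mathbb Eu(X)\le\int U\,\mathrm d\mu+Cdh.$$

Expand the square of $\Phi(X)-\Psi(Y)=\Psi(X)-\Psi(Y)+\tau\nabla u(X)$ and insert these two bounds:

$$\mathbb E|\Phi(X)-\Psi(Y)|^2\le(1+Ch)\Gamma_k^2+2\tau\int U\,\mathrm d(\mu-\nu)+Cdh^2. \tag{7.2}$$

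Both $\mu$ and $\nu$ have finite entropy, because their second moments are finite, $\mu$ is bounded and $\log\nu$ is Lipschitz. Moreover,

$$\mathcal H(\mu)-\mathcal H(\nu)=\mathrm{KL}(\mu|\nu)+\int\log\nu\,\mathrm d(\mu-\nu).$$

Apply Lemma 7.1 with $\eta$ the law of $\Phi(X)$, and set $v=U-\log\nu$. By (7.2),

$$\Gamma_{k-1}^2\le(1+Ch)\Gamma_k^2+2\tau\Big(\int v\,\mathrm d(\mu-\nu)-\mathrm{KL}(\mu|\nu)\Big)+Cdh^2. \tag{7.3}$$

The function $v$ is $\Lambda$-Lipschitz, and $v\circ\Psi=w_k+J_k$ by (6.1). Proposition 6.2, (6.2) and the inequality $\min\{1,(dh)^2\}\le dh$ yield

$$\min\Big\{1,\int v^2\,\mathrm d\nu\Big\}\le C(\delta+dh).$$

By Lemma 7.2, the large parenthesis in (7.3) is at most $\Lambda^2\Gamma_{k-1}^2+C(\delta+dh)$. Since $2\tau\Lambda^2\le g_{\max}^2\Lambda^2h\le\frac12$, we can move the term in $\Gamma_{k-1}^2$ to the left and divide. This costs a factor $1+Ch$. □

### 7.3 Discrete Grönwall and conclusion

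*Proof of Theorem 4.2.* If $h\le h_0$, iterating Proposition 7.3 from $\Gamma_N=0$ gives

$$\Gamma_k^2\le CTe^{CT}(\delta+dT/N),$$

which implies (4.1).

If $h>h_0$, then $N<T/h_0\le C$. Run the schemes from $X_N=Y_N$. Each step multiplies their $L^2$ distance by at most $1+hL$ and adds at most $\tau_kS_\theta+\sqrt{2\tau_kd}$. Hence

$$\Gamma_k\le e^{LT}\big(\tfrac12g_{\max}^2TS_\theta+g_{\max}\sqrt{TNd}\big)\le C\sqrt{d/N}.\qquad\square$$

## 8 The counterexample

In this section and the appendix, all constants, including those in $O(\cdot)$, are absolute.

### 8.1 Proof of Theorem 4.1

Let $\pi(x)=\frac14\operatorname{sech}^2(x/2)$ be the logistic density and $u=\log\pi$, so that $u'(x)=-\tanh(x/2)$. Take $d=T=1$, $g\equiv1$ and

$$u_\theta(x,t)=u(x),\qquad f(x,t)=-\varepsilon x+\tfrac12u'(x).$$

Then $f_\theta^{\mathrm{ODE}}=-\varepsilon x$. Start both schemes from $\pi$. Let $\sigma=1$ for (2.1) and $\sigma=-1$ for the printed schemes, and put $\alpha=1+\sigma\varepsilon h$. The updates are

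$$X_{k-1}=\alpha X_k+\tfrac12\sigma h\,u'(X_k)+\sqrt h\,Z_k,\qquad Y_{k-1}=\alpha Y_k. \tag{8.1}$$

*Hypotheses.* We have $Y_k=\alpha^{N-k}Y_N$ with $\frac14\le\alpha^{N-k}\le e$. We may therefore take

$$L=S_\theta=1,\qquad H_\theta=\tfrac12,\qquad S_{\mathrm{ODE}}=4,\qquad \rho=\varepsilon,\qquad C_f=0.$$

Appendix A supplies absolute values of $S_{\mathrm{SDE}}$, $H_{\mathrm{SDE}}$ and $\lambda_P$.

*Residual.* Under either definition, (2.2) and Taylor's formula give

$$\begin{aligned}r_k(x)&=\frac{u(x)-u\big(x+h(\varepsilon x+\frac12u'(x))\big)}h-\varepsilon+\tfrac12u'(x)^2\\&=-\varepsilon\big(1+xu'(x)\big)+O\big(h(1+x^2)\big).\end{aligned}$$

The fourth moments of $Y_k$ are uniformly bounded. Thus $\|r_k\|_k\le C(\varepsilon+h)$ at every index, which proves the residual bound.

*Gap.* Put $\Gamma=\max_k\Gamma_k$ and $D_k=\mathbb EX_k^2-\mathbb EY_k^2$. By (8.1), $\mathbb EX_{k-1}^2\le(1+Ch)\mathbb EX_k^2+Ch$, so the second moments of $X_k$ are uniformly bounded. Cauchy–Schwarz under an optimal coupling then gives $|D_k|\le C\Gamma$.

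The function $\varphi(x)=1+\sigma xu'(x)$ is Lipschitz. Squaring (8.1) therefore yields

$$D_{k-1}=\alpha^2D_k+h\,\mathbb E\varphi(X_k)+O(h^2)=D_k+h\,\mathbb E\varphi(Y_k)+O(h\Gamma+h^2).$$

Summing, with $D_N=0$ and $|D_0|\le C\Gamma$, gives

$$\Big|h\sum_{k=1}^N\mathbb E\varphi(Y_k)\Big|\le C(\Gamma+h). \tag{8.2}$$

If $\sigma=-1$, then $\varphi\ge1$, so the left side is at least $1$.

If $\sigma=1$, write $a=\alpha^{N-k}\ge1+(N-k)\varepsilon h$. Integration by parts gives $\mathbb E[Y_N\tanh(Y_N/2)]=1$. Since $y\tanh(ay/2)$ is nondecreasing in $a$,

$$\mathbb E\varphi(Y_k)=1-a\,\mathbb E[Y_N\tanh(aY_N/2)]\le1-a\le-(N-k)\varepsilon h.$$

The left side of (8.2) is then at least $\varepsilon(1-h)/2\ge\varepsilon/4$. Both lower bounds follow. □

### 8.2 Why the other corrections are needed

**The sign.** Take $\varepsilon=1/N$ in Theorem 4.1. For the printed schemes, the residual energy tends to zero and the gap does not. So even (4.1) fails for them.

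**The time index.** Use the schemes (2.1) in the model above, but take $u_\theta(x,t)=u(x-1+t)$ and adjust $f$ to keep $f_\theta^{\mathrm{ODE}}=-\varepsilon x$. Assumption 3.1 holds with the same constants. The same Taylor expansion shows that the *printed* residual has norm $O(\varepsilon+h)$.

Now $\mathbb EY_k=0$, so $|\mathbb EX_k|\le\Gamma$ and

$$\mathbb EX_{k-1}-\mathbb EX_k=\tfrac h2\,\mathbb E\tanh\frac{1-t_k-Y_k}2+O(h\Gamma).$$

The function $s\mapsto\mathbb E\tanh((s-Y_k)/2)$ vanishes at $0$ by symmetry. Its derivative on $[0,1]$ is bounded below by a positive constant, because $\mathbb EY_k^2\le C$. Summing over $k$ gives $\Gamma\ge c'>0$. With $\varepsilon=1/N$, this contradicts (4.1) for the printed residual.

**The coefficient $g_{\max}T$.** This coefficient cannot be kept for all $N$, even with the corrected conventions and $\delta=0$. Take $d=N=1$, $g^2=1/T$, $f_\theta^{\mathrm{ODE}}=-x/T$ and $u_1=u$. Then $\Psi_1(x)=2x$ and $\Phi_1(x)=2x+\frac12u'(x)$.

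Define $u_0$ by $u_0\circ\Phi_1=u-1+\frac12(u')^2$, and interpolate linearly in time. Then $r_1=0$. Assumption 3.1 holds, since $u_0$ has bounded first and second derivatives and is not required to be normalized. The final laws do not depend on $T$, and they differ because

$$\mathbb EX_0^2-\mathbb EY_0^2=-1+\tfrac14\mathbb E_\pi(u')^2\le-\tfrac34.$$

Yet $g_{\max}T\sqrt{d/N}=\sqrt T$ tends to zero as $T\to0$.

## A Uniform constants for the counterexample

**Lemma A.1 (Regularity of the SDE laws).** *For (8.1) with $N\ge4$, the first two derivatives of $\log p_k^{\mathrm{SDE}}$ are bounded by an absolute constant.*

*Proof.* For a positive density $p$, put $Q(p)=1+\sup|p'|/p+\sup|p''|/p$. Then $Q(\pi)<\infty$.

The map $x\mapsto\alpha x+\frac12\sigma hu'(x)$ has derivative in $[\frac12,\frac32]$. Its inverse $\psi$ satisfies $|\psi'-1|+|\psi''|+|\psi'''|\le Ch$. The pushforward of $p$ is $q=(p\circ\psi)\psi'$, and

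$$\frac{q'}q=\frac{p'}p(\psi)\,\psi'+\frac{\psi''}{\psi'},\qquad \frac{q''}q=\frac{p''}p(\psi)\,(\psi')^2+3\frac{p'}p(\psi)\,\psi''+\frac{\psi'''}{\psi'}.$$

Hence $Q(q)\le(1+Ch)Q(p)$. Gaussian convolution preserves inequalities of the form $|q'|\le Aq$ and $|q''|\le Bq$, so it does not increase $Q$. It follows that $Q(p_k^{\mathrm{SDE}})\le e^CQ(\pi)$. Finally, $(\log p)''=p''/p-(p'/p)^2$. □

**Lemma A.2 (Poincaré inequality for the ODE laws).** *For (8.1), one may take $\lambda_P=1/(4e^2)$.*

*Proof.* We include a proof of the classical inequality for the logistic law. Its distribution function $\Pi$ satisfies $\pi=\Pi(1-\Pi)$ and $\Pi/(1-\Pi)=e^x$. Hoeffding's covariance identity and Young's convolution inequality give

$$\begin{aligned}\operatorname{Var}_\pi(v)&=\iint v'(x)v'(y)\,\Pi(x\wedge y)\big(1-\Pi(x\vee y)\big)\,\mathrm dx\,\mathrm dy\\&=\iint(v'\sqrt\pi)(x)\,(v'\sqrt\pi)(y)\,e^{-|x-y|/2}\,\mathrm dx\,\mathrm dy\ \le\ 4\int(v')^2\,\mathrm d\pi.\end{aligned}$$

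Each $p_k^{\mathrm{ODE}}$ is a dilation of $\pi$ by a factor at most $e$. This multiplies the constant $4$ by at most $e^2$. □
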